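\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\begin{document}

\title{Integral control on nonlinear spaces:\\ a small-gain proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Ling and Sarlette showed that, for suitable gains, PID control of a fully actuated second-order system on a compact Lie group rejects any configuration-dependent bias with bounded gradient. This paper gives a simpler proof. We separate the controller into a PD loop and an integral loop, prove a one-line inequality for each, and add the two. No matrix analysis or tuning of Lyapunov weights is needed. The outcome is one explicit lower bound on the derivative gain, valid for all positive proportional and integral gains, and on any Lie group if the potential has compact sublevel sets. As a complement, an energy identity recovers the same authors' local stability result for a steering-controlled vehicle whose velocity is misaligned by less than a right angle, and provides a region of attraction.
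\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of an integrator in a feedback loop is to supply the force that the designer did not know would be needed \cite{AM}. When the configuration belongs to a nonlinear space, such as the rotation group, errors cannot be summed and one has to integrate something else. Intrinsic solutions for Lie groups were proposed in \cite{MB,ZSL}. The controller of \cite{ZSL} integrates the proportional-derivative (PD) command in the Lie algebra, and thereby cancels a constant input bias.

The main theorem of Zhang, Ling and Sarlette \cite[Proposition~1]{ZLS} extends this to a bias that depends on the configuration. Their proof, the only one we know, starts from a Lyapunov candidate with two free weights. Its derivative is arranged as a block quadratic form involving the gradient of the bias. Gershgorin's theorem then gives two coupled conditions for negativity, which are met by choosing the weights and the gains in a suitable order. Related results cover constant disturbances in port-Hamiltonian systems with unknown damping \cite{FDOM}, and Lipschitz nonlinearities under linear PID control on vector spaces \cite{ZG}.

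The present paper does two things.\newline
$\bullet$ First, it proves the main theorem of \cite{ZLS} without the quadratic form, the eigenvalue bounds or the choice of weights. The key quantity is the force $y$ that the integrator has not yet cancelled. The PD loop turns $y$ into a velocity and the integral loop turns the velocity back into $y$. Each has an obvious gain, and the theorem follows when their product is below one.\newline
$\bullet$ Second, it treats the other extension in \cite{ZLS}, a vehicle with misaligned velocity, by an energy identity. That argument is about as long as the original linearization, so there the benefit is a region of attraction and not brevity. A global convergence result for this vehicle was obtained in \cite{ZLS19} by averaging.

The ingredients have a history. Reading PID as PD plus a first-order disturbance estimator is an old idea, see \cite{ACK} and recently \cite{SP}. The small-gain principle goes back to \cite{Zames}, and the addition of storage functions to \cite{Willems}. The variable $z$ below comes from \cite{ZSL,ZLS}, as does the argument against attractivity of non-minima. The function $V$ that we arrive at belongs to the family of candidates considered there. Our contribution is the splitting through $y$, which produces $V$ and the sign of its derivative at once.

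Section \ref{sec:statedep} contains the main proof, and Section \ref{ssec:pendulum} applies it to the pendulum. Section \ref{sec:car}, which is independent, deals with the vehicle.

\section{State-dependent bias}\label{sec:statedep}

A linear calculation explains the idea; the proof will not rely on it. Let a velocity $\xi$ obey $\dot\xi=b\xi+u+u_B$, with input $u=u_{PD}+k_Iu_I$ and $\dot u_I=u_{PD}$. Call $y=\dot\xi-u_{PD}$ the sum of all forces other than the PD command. In the Laplace domain, whatever $u_{PD}$ is,
$$y=\frac{s}{s+k_I}\,(k_I+b)\,\xi+\frac{1}{s+k_I}\,\dot u_B\,.$$
These two filters have gains $1$ and $1/k_I$. If $u_B$ depends on the position with bounded slope, then $\dot u_B$ is at most a constant times the velocity. So the gain from $\xi$ to $y$ is finite and independent of $k_P$ and $k_D$. In the other direction, a mass with damping $k_D$ has gain at most $1/k_D$ from force to velocity, in any potential bounded below. Neither fact involves the geometry of the configuration space.

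\subsection{Convergence on a Lie group}

Let $G$ be a Lie group with a scalar product on its Lie algebra, and let $L_g$ denote left translation. The system and controller of \cite{ZLS} are
\begin{align}
L_{g^{-1}}\dot g&=\xi\,, & \dot\xi&=b\,\xi+u+u_B(g)\,,\label{eq:plant}\\
u&=-k_P\grad\phi-k_D\,\xi+k_I\,u_I\,, & \dot u_I&=-k_P\grad\phi-k_D\,\xi\,.\label{eq:pid}
\end{align}
Here $b$ is any real number, and $\xi,u,u_I,u_B$ take values in the Lie algebra. Gradients are left-invariant, so that $\dot\phi=\grad\phi\cdot\xi$ and $\dot u_B=(\grad u_B)\,\xi$.

We assume that the potential $\phi:G\to\mathbb{R}$ has a locally Lipschitz gradient and compact sublevel sets. The latter is automatic for compact $G$, the setting of \cite{ZLS}. The bias is differentiable, with $\Vert\grad u_B\Vert\le\ell$ in operator norm. Each critical point $g_*$ of $\phi$ gives an equilibrium $(g,\xi,u_I)=(g_*,0,-u_B(g_*)/k_I)$.

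The only result that we quote is LaSalle's invariance principle \cite{LaSalle}, in the following form. If a solution of a locally Lipschitz autonomous system stays in a compact set, then it exists for all $t\ge0$ and approaches its limit set, which is nonempty and invariant. A continuous function that is nonincreasing along the solution is constant on that limit set.

\medskip
\noindent\textbf{Proposition 1:} \emph{Under these assumptions, consider \eqref{eq:plant}, \eqref{eq:pid} with $k_P>0$, $k_I>0$ and
\begin{equation}\label{eq:gain}
k_D>\gamma:=\sqrt{(k_I+b)^2+\ell^2/k_I^2}\;.
\end{equation}
\begin{itemize}
\item[(a)] From every initial condition, $g$ converges to the set of critical points of $\phi$, while $\xi\to0$ and $k_Iu_I+u_B(g)\to0$.
\item[(b)] If a critical point $g_*$ is not a local minimum, then some solutions starting arbitrarily close to its equilibrium do not converge to it. If moreover $g_*$ is not a limit of critical points where $\phi<\phi(g_*)$, the equilibrium is unstable in Lyapunov's sense.
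\item[(c)] A strict local minimum gives a Lyapunov stable equilibrium, which is asymptotically stable if the minimum is an isolated critical point.
\end{itemize}}

\noindent\emph{Proof:} Put
$$y=b\,\xi+k_Iu_I+u_B\,,\qquad z=y-(k_I+b)\,\xi=k_I(u_I-\xi)+u_B\,.$$
The closed loop satisfies $\dot\xi=\dot u_I+y$, hence
\begin{equation}\label{eq:loops}
\dot\xi=-k_P\grad\phi-k_D\,\xi+y\,,\qquad \dot z=\dot u_B-k_I\,y\,.
\end{equation}
Apply $2\,a\cdot a'\le\Vert a\Vert^2+\Vert a'\Vert^2$ to the first product in each of the next two lines:
\begin{align*}
\ddt\,k_D\big(2k_P\phi+\Vert\xi\Vert^2\big)&=2k_D\,\xi\cdot y-2k_D^2\Vert\xi\Vert^2\;\le\;\Vert y\Vert^2-k_D^2\Vert\xi\Vert^2,\\[1mm]
\ddt\,\tfrac{1}{k_I}\Vert z\Vert^2&=2z\cdot\tfrac{\dot u_B}{k_I}-2z\cdot y\;\le\;\big\Vert\tfrac{\dot u_B}{k_I}\big\Vert^2+\Vert z-y\Vert^2-\Vert y\Vert^2\;\le\;\gamma^2\Vert\xi\Vert^2-\Vert y\Vert^2.
\end{align*}
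Adding them cancels $y$. The sum $V=k_D(2k_P\phi+\Vert\xi\Vert^2)+\Vert z\Vert^2/k_I$ thus satisfies
\begin{equation}\label{eq:dV}
\dot V\le-(k_D^2-\gamma^2)\,\Vert\xi\Vert^2\,.
\end{equation}

(a) Take $(g,\xi,z)$ as coordinates. The sublevel sets of $V$ are compact, so LaSalle's principle applies, and \eqref{eq:dV} gives $\xi\equiv0$ on the limit set. Along a solution in that set, $g$ is constant and $z=y$. The first equation of \eqref{eq:loops} shows that $y=k_P\grad\phi$ is constant, and the second then gives $y=0$. Hence $\xi=z=\grad\phi=0$ on the limit set.

(b) Start at $(\tilde g,0,0)$, with $\tilde g$ as close to $g_*$ as desired and $\phi(\tilde g)<\phi(g_*)$. By (a) and the decrease of $V$, every limit point of $g(t)$ is a critical point with $\phi\le\phi(\tilde g)<\phi(g_*)$. So the solution does not converge to $g_*$. Under the additional assumption, a fixed compact neighborhood of $g_*$ contains no such point, and the solution must leave it.

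(c) The nonincreasing function $V$ has a strict local minimum at the equilibrium, which gives stability. If the equilibrium is isolated, nearby solutions converge to it by (a).\hfill$\square$

\medskip
\noindent\emph{Nota Bene:} The theorem of \cite{ZLS} asks for $k_I$ and $k_D-k_I$ large enough. Since $\gamma\le k_I+|b|+\ell/k_I$, condition \eqref{eq:gain} holds whenever $k_I\ge1$ and $k_D-k_I>|b|+\ell$, so that theorem is recovered in full.

The explicit tuning constructed in \cite{ZLS} is covered too. Let $d_r$ and $d_c$ bound the absolute row and column sums of $\grad u_B$ in an orthonormal basis, so that we may take $\ell^2=d_rd_c$. That tuning requires $k_I>d_r$, $m:=k_I+b>0$ and $k_D>m+d_c/(2k_Im)$. Squaring gives $k_D^2>m^2+d_c/k_I\ge\gamma^2$.

\medskip
\noindent\emph{Remark:} The assertion in \cite{ZLS} that only minima are stable is proved there in the sense of the first sentence of (b). The second sentence of (b) gives Lyapunov instability, for instance for every $\phi$ with finitely many critical values. Some such assumption is necessary, for a classical reason (compare \cite{AK} for gradient flows). Take a smooth $\phi$ on the circle, equal to $e^{-1/\theta^2}\cos(1/\theta)$ near $\theta=0$. The origin is not a local minimum. Yet $\phi$ is positive at $\pm1/(2\pi n)$ for all large $n$, and by \eqref{eq:dV} a solution starting close enough to the equilibrium never reaches these two points. The decrease of $V$ then keeps $\xi$ and $z$ small as well, so the equilibrium is Lyapunov stable.

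\subsection{Example: nonlinear pendulum}\label{ssec:pendulum}

Following \cite{ZLS}, consider $\ddot\theta=b\,\dot\theta-w\sin\theta+u$ with potential $\phi=\sin^2\frac{\theta-\theta_*}{2}$, and regard gravity as the bias. Suppose that only bounds $|b|\le\bar b$ and $|w|\le\bar w$ are known. Then $\ell=\bar w$, and Proposition~1 applies for all $k_P,k_I>0$ as soon as
$$k_D>k_I+\bar b+\bar w/k_I\,.$$
Every solution converges to rest at $\theta_*$ or at $\theta_*+\pi$. The first equilibrium is asymptotically stable and the second is unstable.

\section{The steering-controlled vehicle}\label{sec:car}

Let $J$ be the planar rotation by $\pi/2$. A vehicle with position $p\in\mathbb{R}^2$ and orientation $Q\in SO(2)$ moves according to
$$\dot Q=\omega\,QJ\,,\qquad\dot p=Qv\,,$$
where $v=(v_1,v_2)$ is constant and unknown. It should circle around a point $c_r$ at rate $\omega_0>0$. This means $\omega=\omega_0$ and $c=c_r$, with $c=p+JQv/\omega_0$. Written in terms of $c_r$, the controller of \cite{ZLS} is
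$$\omega=\omega_0+\omega_P-k_I\omega_I\,,\qquad\dot\omega_I=\omega_P-k_I\omega_I\,,\qquad\omega_P=k_P\,\omega_0\,\mathbf{e}_1^TQ^T(p-c_r)\,.$$
Set $r=\omega_0Q^T(c-c_r)$, $\eta=\omega_I-k_Pv_2/k_I$ and $\delta=\omega-\omega_0$. Then $\omega_P=k_P(r_1+v_2)$, and the closed loop becomes
\begin{equation}\label{eq:car}
\dot r=-(\omega_0+\delta)Jr-\delta\,v\,,\qquad\dot\eta=\delta\,,\qquad\delta=k_Pr_1-k_I\eta\,.
\end{equation}
The target is $(r,\eta)=0$. We complete the usual energy $\Vert c-c_r\Vert^2$ of \cite{SPL,ZLS} by two further squares.

\medskip
\noindent\textbf{Proposition 2:} \emph{Let $v_1>0$ and $k_P,k_I>0$, with $\rho:=|v_2|\,(k_P+k_I/v_1)/\omega_0<1$. Then the origin of \eqref{eq:car} is locally asymptotically stable. If $R>0$ satisfies $k_P|v_2|R\le\omega_0v_1(1-\rho)$, the origin attracts every initial condition for which
$$W:=k_P\Vert r\Vert^2+k_Iv_1\eta^2+\tfrac{v_2}{\omega_0}\,\delta^2\;<\;(1-\rho)\,k_PR^2\,.$$}

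\noindent\emph{Proof:} Let $W_0=k_P\Vert r\Vert^2+k_Iv_1\eta^2$. By Cauchy--Schwarz, $\delta^2\le(k_P+k_I/v_1)W_0$, so $|W-W_0|\le\rho W_0$. Thus $W$ is positive definite, and $\Vert r\Vert<R$ on the stated set. From \eqref{eq:car},
$$\tfrac12\dot W_0=-v_1\delta^2-k_Pv_2\,\delta\,r_2\,,\qquad\dot\delta=k_P\omega_0r_2-(k_I+k_Pv_1-k_Pr_2)\,\delta\,.$$
The terms in $\delta\,r_2$ cancel in $\dot W$, which leaves
$$\dot W=-2\delta^2\Big[v_1+\tfrac{v_2}{\omega_0}(k_I+k_Pv_1-k_Pr_2)\Big].$$
The bracket is at least $v_1(1-\rho)-k_P|v_2|\,\Vert r\Vert/\omega_0$, which is positive on the stated set. Hence that set is forward invariant, the origin is stable, and LaSalle's principle gives $\delta\equiv0$ on the limit set. There $\eta$ is constant, and so is $r_1$, although $r$ rotates at rate $\omega_0$. This forces $r=0$, and then $\eta=0$.\hfill$\square$

\medskip
\noindent\emph{Remark:} The inequality $\rho<1$ is equivalent to the gain conditions derived in \cite[Proposition~4]{ZLS} from the Routh--Hurwitz criterion. For $k_P=k_I\to0$ we have $\rho\to0$, and $R$ can be taken arbitrarily large. Any given bounded set of initial values $(c-c_r,\omega_I)$ is therefore attracted once these equal gains are small enough.

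\section{Concluding remarks}

Rejection of a state-dependent bias on a Lie group comes down to comparing two numbers: the damping $k_D$ of the PD loop and the gain $\gamma$ of the integral loop. The potential enters only the first inequality and the bias gradient only the second, so no joint matrix estimate is needed.

The proof never differentiates the friction term. It holds unchanged if $b\,\xi$ is replaced by any locally Lipschitz force $F(g,\xi)$ with $\Vert k_I\xi+F(g,\xi)\Vert\le m\Vert\xi\Vert$, after substituting $m$ for $|k_I+b|$ in \eqref{eq:gain}. Forces that are quadratic in the velocity, such as the gyroscopic torque on a rigid body, do not satisfy this bound and are not covered. Neither is the question, left open in \cite{ZLS}, of bias rejection for general underactuated systems.

\end{document}
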